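\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newenvironment{pf}[1][Proof]{\par\noindent{\sc #1}: }{\par\noindent Q.E.D.\par\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Approximability of Multicampaign Assignment: A Dichotomy for Nonincreasing Response Functions and the Threshold $1-1/e$ for Arbitrary Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\it Multicampaign assignment} distributes marketing campaigns among customers whose response depends on how many recommendations they receive, subject to lower and upper bounds on the size of each campaign. Kim and Yoon proved the problem NP-complete, using response functions that vary between customers and are not monotone. We classify every fixed nonincreasing response function $r$ shared by all customers. If $r$ is constant, has the form $(c,c,0,0,\ldots)$, or satisfies $r(h+1)\le r(h)/2$ for all $h\ge1$, the problem has a randomized polynomial-time approximation scheme. For every other such $r$, it is NP-hard to approximate within some constant. Without lower bounds we obtain a second dichotomy, between exact polynomial-time solvability and hardness of approximation. For the full problem, with arbitrary capacities and arbitrary personalized response functions, we give a deterministic polynomial-time $(1-1/e-\eps)$-approximation for every fixed $\eps>0$. The ratio $1-1/e+\eps$ is NP-hard to achieve, even for one fixed nonincreasing function.\\
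{\bf Keywords}: Approximation algorithms, complexity dichotomy, personalized marketing, multicampaign assignment.
\end{abstract}

\section{Introduction}
A firm that runs several personalized campaigns cannot plan them one at a time. The same customers tend to head every mailing list, and each further recommendation weakens their response to the others. The {\em multicampaign assignment problem} (MCAP) of Kim and Moon \cite{KM06} models this effect by a {\em response suppression function}, which scales the preferences of a customer according to the number of campaigns received. The task is to maximize the total scaled preference while keeping the size of each campaign between two given bounds.

Dynamic programming solves MCAP exactly, but its cost is exponential in the number of campaigns \cite{KM06}. Constructive, Lagrangian and particle swarm heuristics have therefore been developed \cite{DC08,KM06,KYM08}. Kim and Yoon \cite{KY09} allowed each customer to have a separate response function and proved that this version is NP-complete, even with unit campaign weights. Their reduction uses exponentially large preferences, and its customers respond only when they receive exactly a prescribed number of campaigns. It thus says nothing about a common, decreasing response, and it does not tell how close to the optimum an efficient algorithm can get.

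This paper answers both questions. For a fixed nonincreasing function $r$ shared by all customers, there is a randomized approximation scheme if $r$ is constant, if $r=(c,c,0,0,\ldots)$, or if each further recommendation at least halves the response. In all other cases some constant ratio is NP-hard to achieve, even with unit weights and bounded preferences. We give the corresponding classification without lower bounds as well (Theorem~\ref{thm:dich}). For the unrestricted model of \cite{KY09}, the approximation threshold is exactly $1-1/e$ unless $\mathrm{P}=\mathrm{NP}$ (Theorems~\ref{thm:alg} and~\ref{thm:tight}). Our algorithm achieves $1-\eps$ when all upper bounds exceed a constant depending on $\eps$.

Section~\ref{sec:pre} fixes the model and reviews related algorithms. Section~\ref{sec:alg} develops the approximation algorithm. Section~\ref{sec:hard} proves the classification and the matching hardness bound, and Section~\ref{sec:con} lists what remains open.

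\section{Preliminaries}\label{sec:pre}
\subsection{Multicampaign Assignment}
We use the model of \cite{KY09}, with $n$ customers and $k$ campaigns.

\noindent{\bf Input}: Positive integer weights $w_j$, nonnegative integer preferences $p_{ij}$, and for each customer $i$ a table of rationals $r_i(1),\ldots,r_i(k)\in[0,1]$. We put $r_i(0)=0$. The words ``constant'' and ``nonincreasing'' always refer to arguments $h\ge1$.

\noindent{\bf Constraints}: Integers $0\le b_j\le b^j\le n$. Campaign $j$ must reach at least $b_j$ and at most $b^j$ customers.

\noindent{\bf Output}: A binary $n\times k$ matrix $M=(m_{ij})$ whose column sums obey these bounds. We call $h_i=\sum_j m_{ij}$ the {\em level} of customer $i$.

\noindent{\bf Objective}: Maximize the fitness $F(M)=\sum_{i,j}w_jr_i(h_i)p_{ij}m_{ij}$. Its maximum is denoted by $\OPT$.

\begin{Def}
For a fixed function $r:\{1,2,\ldots\}\to[0,1]\cap\mathbb{Q}$, $\mathrm{MCAP}(r)$ is the restriction to instances with $r_i=r$ for all $i$. $\mathrm{MCAP}_0(r)$ is its further restriction to $b_j=0$ for all $j$.
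\end{Def}

An $\alpha$-approximation returns a feasible $M$ with $F(M)\ge\alpha\,\OPT$. A {\em randomized approximation scheme} runs in polynomial time for each fixed $\eps>0$ and returns a feasible $M$ with $\E F(M)\ge(1-\eps)\OPT$. We write $|x|$ for the sum of the entries of a nonnegative vector, and $t^+=\max\{t,0\}$.

\subsection{Optimal Algorithm for Given Levels}\label{sec:flow}
Suppose that levels $h_i$ are prescribed for a set $A$ of customers. A {\em fractional assignment} is a matrix $Z\in[0,1]^{A\times k}$ with row sums $h_i$ whose $j$th column sum lies in $[\,b_j-(n-|A|),\,b^j\,]$. Its value is $\sum_{i\in A}\sum_jw_jr_i(h_i)p_{ij}z_{ij}$. If one exists, a minimum-cost flow computation finds an integral one of maximum value. The customers outside $A$ can then make up every shortage against the lower bounds. This gives a feasible $M$ whose fitness is at least that value. In particular, when $n$ is bounded, trying all levels solves MCAP exactly in polynomial time.

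The next lemma is a form of the Mendelsohn--Dulmage linking principle \cite{MD58}. It lets us treat upper and lower bounds separately.

\begin{Lem}\label{lem:link}
Let $l_j\le l^j$ for all $j$. Suppose that $Z^+$ and $Z^-$ have the same row sums, the column sums of $Z^+$ are at most $l^j$, and those of $Z^-$ are at least $l_j$. Then some $Z$, entrywise between $Z^+$ and $Z^-$, has these row sums and has column sums in $[l_j,l^j]$.
\end{Lem}
\begin{pf}
Among the matrices entrywise between the two, with the given row sums and with column sums $Z(j)\le l^j$, choose one minimizing $\sum_j(l_j-Z(j))^+$. Regard $Z^--Z$ as a flow, directed from column to row at positive entries and from row to column at negative ones. It is conserved at rows. If $Z(j)<l_j$, then $j$ has positive net outflow, so a directed path leads to a column $j'$ with $Z(j')>Z^-(j')\ge l_{j'}$. Move the entries on this path by the same small amount towards $Z^-$. This raises $Z(j)$, lowers $Z(j')$ and preserves all other sums, contradicting minimality.
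\end{pf}

\subsection{Related Algorithms}
When $b_j=b^j=1$, MCAP is welfare maximization in a congestion game with player-specific utilities, the campaigns being the players. Blumrosen and Dobzinski \cite{BD07} gave a constant-factor approximation for such games, proved hardness results, and related them to combinatorial auctions. For nonincreasing functions with $b_j=0$ and $b^j=1$, the ratio $1-1/e$ follows from the algorithms for fractionally subadditive bidders \cite{DS06,F09}.

We know of no earlier guarantee for general capacities. The difficulty is that a customer who loses a contested campaign may need a replacement to stay at the same level. The replacement must be a campaign that the customer does not already hold, and lower bounds may force unwanted campaigns on almost everyone.

\section{Approximation Algorithm for Multicampaign Assignment}\label{sec:alg}

\begin{Thm}\label{thm:alg}
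For every fixed $\eps>0$, {\em MCAP} has a deterministic polynomial-time $(1-1/e-\eps)$-approximation. Moreover, there is a constant $b(\eps)$ such that the ratio is $1-\eps$ whenever $b^j\ge b(\eps)$ for all $j$.
\end{Thm}

We prove the bounds with $9\eps$ in place of $\eps$, assuming that $1/\eps\ge10$ is an integer and that $\OPT>0$. The algorithm samples levels from a linear program, frees a few customers, and applies Section~\ref{sec:flow}.

\subsection{Linear Relaxation}\label{sec:lp}
Define the constants
\[
C=\eps^{-7},\qquad \delta_N=\frac{\eps^2}{C(N+2)},\qquad D_N=\frac{N+2}{\delta_N}+2C+3,
\]
and let $N_0=0$, $N_{s+1}=2D_{N_s}/\eps$ and $N^*=N_{1/\eps}$. If $n\le N^*$, solve the instance exactly.

Otherwise rank the customers by decreasing contribution to an optimal solution. For some $s<1/\eps$, the ranks in $(N_s,N_{s+1}]$ contribute at most $\eps\OPT$. Put $N=N_s$ and $\delta=\delta_N$. We guess $s$, the set $G$ of the first $N$ customers, their levels $h_g$, and an integer power of two $V\in[\OPT,2\OPT)$. There are polynomially many guesses, and we try them all. With $\tau=V/N_{s+1}$, every customer of rank beyond $N_{s+1}$ contributes at most $\tau$, and $\tau D_N\le\eps\OPT$.

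An {\em option} is a pair $o=(i,h)$ with $i\notin G$ and $0\le h\le k$. Put $h_o=h$ and $c_{oj}=w_jr_i(h)p_{ij}$. For $g\in G$ put $c_{gj}=w_jr_g(h_g)p_{gj}$. Over $y_o\ge0$, $x_o\in[0,y_o]^k$ and $x_g\in[0,1]^k$, solve
\begin{align*}
\text{maximize}\quad&\sum_g c_g\cdot x_g+\sum_o\min\{c_o\cdot x_o,\ \tau y_o\}\\
\text{subject to}\quad&\sum_{o\text{ of customer }i}y_o=1\quad(i\notin G),\qquad |x_o|=h_oy_o,\qquad |x_g|=h_g,\\
&b_j\le\sum_gx_{gj}+\sum_ox_{oj}\le b^j\quad(1\le j\le k).
\end{align*}
This is equivalent to a linear program, and its value is at least $(1-\eps)\OPT$. We call $y_o$ the {\em mass} of $o$ and delete the options of mass zero. Put $u_o=x_o/y_o$. If $c_o\cdot u_o>\tau$, scale $c_o$ down until $c_o\cdot u_o=\tau$; this only underestimates the fitness. The column constraints become
\begin{equation}\label{eq:res}
\begin{aligned}
\sum_oy_ou_{oj}&\le\beta_j:=b^j-\sum_gx_{gj},\\
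\sum_oy_o(1-u_{oj})&\le\gamma_j:=n-b_j-\sum_g(1-x_{gj}).
\end{aligned}
\end{equation}

\subsection{Sampling the Levels}
Below we {\em discard} options of total mass at most $D_N-1$, by rules that depend only on the solution of the program. Let $Q$ be a polynomially bounded prime that is at least the number of options. Set $\pi_o=0$ for discarded options and $\pi_o=\lfloor(1-2\eps)y_oQ\rfloor/Q$ for the others. Since each option has value at most $\tau$,
\begin{equation}\label{eq:Lambda}
\Lambda:=\sum_gc_g\cdot x_g+\sum_o\pi_o\,c_o\cdot u_o\ \ge\ (1-2\eps)(1-\eps)\OPT-\tau D_N\ \ge\ (1-4\eps)\OPT.
\end{equation}

Each customer outside $G$ draws at most one of its options, drawing $o$ with probability $\pi_o$. Let $S$ be the set drawn. We make the draws $(2/\eps)$-wise independent by evaluating a random polynomial of degree less than $2/\eps$ at distinct points of $\mathbb{F}_Q$. The sample space has $Q^{2/\eps}$ points and can be enumerated.

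A {\em test} is a pair $(\xi,B)$ with $\xi_o\ge0$ and $\sum_oy_o\xi_o\le B$. It {\em fails} if $\xi(S):=\sum_{o\in S}\xi_o>(1-\eps)B$.

\medskip\noindent{\bf Property 1} If $\eta\le1/C$ and $\xi\le\eta B$ on all undiscarded options, then $\Pr[\text{the test fails}\mid o\in S]\le\eps^2C\eta$ whenever $\pi_o>0$.

\medskip\noindent
Indeed, $o$ itself contributes at most $\eps B/2$. Given $o\in S$, the other customers are pairwise independent. Their total has mean at most $(1-2\eps)B$ and variance at most $\eta B^2$. Chebyshev's inequality bounds the probability by $4\eta/\eps^2$.

After sampling we {\em reject} some members of $S$. To {\em enforce} a test means to discard beforehand all options with $\xi_o>\delta B$, and to reject all of $S$ if the test fails. This discards mass at most $1/\delta$. Given $o\in S$, it rejects $o$ with probability at most $\eps^4/(N+2)$.

\subsection{Campaigns with Large Residual Capacity}
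The following lemma removes overloads without changing any level. Its blocks are modelled on linear grouping \cite{FL81}.

\begin{Lem}\label{lem:wide}
Let $J$ be a set of campaigns, and let the vectors $f_o\in[0,1]^J$ satisfy $\sum_oy_of_{oj}\le B_j$, where $B_j\ge C$ for all $j\in J$. One can discard mass at most $C+1$ so that the following holds for any sample $S$ with Property~1. There are a set $O\subseteq J$ of {\em overloaded} campaigns and a set of rejected options, both computable from $S$, such that:
\begin{itemize}
\item[(i)] Given $o\in S$, each $j$ is overloaded with probability at most $\eps^2$, and $o$ is rejected with probability at most $\eps+\eps^2$.
\item[(ii)] The unrejected $o\in S$ have vectors $z_o\in[0,1]^J$ with $|z_o|=|f_o|$ and $\sum_oz_{oj}\le B_j$ for all $j\in J$. For $j\notin O$ they satisfy $f_{oj}\le z_{oj}\le f_{oj}+\eps(1-f_{oj})$.
\end{itemize}
\end{Lem}
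\begin{pf}
Sort all options by decreasing $|f_o|$. Cut the list into consecutive blocks of mass in $[C,C+1)$, except that the last may be lighter. Discard the first block. For $o$ in a later block, let $m_o$ be the $y$-weighted mean of $f$ over the preceding block. Then $|m_o|\ge|f_o|$.

Let $O$ consist of the $j$ for which the test $((f_{oj})_o,B_j)$ fails. With $0/0=0$, put
\[
\theta_o=\frac{\sum_{j\in O}(f_{oj}-m_{oj})^+}{\sum_{j\in J}(m_{oj}-f_{oj})^+}.
\]
The denominator is not random and is at least $\sum_{j\in J}(f_{oj}-m_{oj})^+$. Property~1 gives $\Pr[j\in O\mid o\in S]\le\eps^2$, and hence $\E[\theta_o\mid o\in S]\le\eps^2$. Reject $o$ if $\theta_o>\eps$, or if the test formed by the indicator of its block and $B=C+1$ fails. Markov's inequality and Property~1 give (i).

Each block has at most $(1-\eps)(C+1)\le C$ unrejected members of $S$, and its predecessor has mass at least $C$. Summing over the unrejected $o\in S$ therefore gives $\sum_om_{oj}\le B_j$. Define
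\[
z_{oj}=\theta_o(m_{oj}-f_{oj})^++\begin{cases}\min\{f_{oj},m_{oj}\}&\text{if }j\in O,\\ f_{oj}&\text{if }j\notin O.\end{cases}
\]
The choice of $\theta_o$ gives $|z_o|=|f_o|$. For $j\in O$ we have $z_{oj}\le m_{oj}$, so the column sum is at most $B_j$. For $j\notin O$ it is at most $(1-\eps)B_j+\eps\sum_om_{oj}\le B_j$. The entrywise bounds follow from $\theta_o\le\eps$ and $m_{oj}\le1$.
\end{pf}

\subsection{Campaigns with Small Residual Capacity}
The factor $1-1/e$ is lost only in the next lemma. Here the customers of $G$ must compete with the sampled options and still keep their exact levels.

\begin{Lem}\label{lem:narrow}
Let $J=\{j:\beta_j<C\}$. After enforcing $N+1$ tests, one can define from $S$ numbers $a_{gj}\in[0,x_{gj}]$ and $a_{oj}\in[0,u_{oj}]$, for $g\in G$, $o\in S$ and $j\in J$, such that:
\begin{itemize}
\item[(i)] For every $j\in J$,
\[
\E\Big[\sum_gc_{gj}a_{gj}+\sum_{o\in S}c_{oj}a_{oj}\Big]\ge\Big(1-\frac1e-\eps\Big)\Big(\sum_gc_{gj}x_{gj}+\sum_o\pi_oc_{oj}u_{oj}\Big).
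\]
\item[(ii)] For every set $S'\subseteq S$ of unrejected options there is $z\in[0,1]^{(G\cup S')\times J}$ with $z\ge(1-\eps)a$, with column sums at most $b^j$, and with the same row sums over $J$ as the vectors $x_g$ and $u_o$.
\end{itemize}
\end{Lem}
\begin{pf}
{\em Splitting the campaigns.} Ignore campaigns with $\beta_j=0$: there $u_{oj}=0$, and we take $z_{gj}=a_{gj}=x_{gj}$. Let $\varphi_j=\beta_j-\lfloor\beta_j\rfloor$. If $\varphi_j=0$, put $s_{gj}=0$ for all $g$. Otherwise choose $s_{gj}\ge0$ with
\[
\sum_gs_{gj}=1,\qquad s_{gj}\le\min\Big\{\frac{x_{gj}}{1-\varphi_j},\frac{1-x_{gj}}{\varphi_j}\Big\}.
\]
To see that this is possible, let $\alpha$ be the sum of those $x_{gj}$ that are at most $1-\varphi_j$, and let $\alpha'$ be the sum of $1-x_{gj}$ over the other $g$. The minima add up to $\alpha/(1-\varphi_j)+\alpha'/\varphi_j$. This is at least 1, because $\alpha-\alpha'\equiv b^j-\beta_j\equiv-\varphi_j\pmod 1$ forces $\alpha\ge1-\varphi_j$ or $\alpha'\ge\varphi_j$.

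Give $g$ the {\em fixed part} $x_{gj}-s_{gj}(1-\varphi_j)$ of campaign $j$; it lies in $[0,1-s_{gj}]$. Exactly $\lceil\beta_j\rceil\le C$ of the capacity $b^j$ remains. Divide it into {\em cells} $\nu=(j,\ell)$, $\ell\in G\cup\{*\}$, with capacities $\kappa_\nu$ and allotments $\sigma_\nu$ given by
\[
\kappa_{(j,*)}=\sigma_{(j,*)}=\lfloor\beta_j\rfloor,\qquad \kappa_{(j,g)}=s_{gj},\qquad\sigma_{(j,g)}=s_{gj}\varphi_j.
\]
Customer $g$ {\em demands} $\kappa_\nu-\sigma_\nu$ in the cell $\nu=(j,g)$ and nothing in the other cells of $j$. Option $o$ demands $d_{o\nu}=u_{oj}\sigma_\nu/\beta_j$ in every cell $\nu$ of $j$. These demands add up to $u_{oj}$. Also $d_{o\nu}\le\kappa_\nu$, and $\sum_oy_od_{o\nu}\le\sigma_\nu$ by (\ref{eq:res}).

The cells with a given $\ell$ form a {\em layer}. For each of the $N+1$ layers, enforce the test $\xi_o=\sum_\nu d_{o\nu}$, $B=\sum_\nu\sigma_\nu$, where the sums run over the layer.

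{\em Serving the demands.} In each cell of $j$, serve the demands of $G\cup S$ in decreasing order of the coefficients $c_{gj},c_{oj}$ until the capacity runs out. The last demand may be served in part. Let $a_{oj}$ and $a_{gj}$ be the totals served in campaign $j$, including the fixed part of $g$.

Fix a cell with $\kappa_\nu>0$ and a number $\zeta\ge0$. Let $X_i\in[0,1]$ be the demand of customer $i$ divided by $\kappa_\nu$ if its coefficient exceeds $\zeta$, and let $X_i=0$ otherwise. Then $\mu=\sum_i\E X_i\le1$. The amount served at coefficients above $\zeta$ is $\kappa_\nu\min\{1,\sum_iX_i\}$.

Let $I(X)$ be the expansion of $1-\prod_i(1-X_i)$, truncated after the even degree $t=2/\eps$. Limited independence gives $\E I(X)=I(\E X)$. By the Bonferroni inequalities,
\[
\E\min\Big\{1,\sum_iX_i\Big\}\ge I(\E X)\ge1-e^{-\mu}-\frac{\mu^{t+1}}{(t+1)!}\ge\Big(1-\frac1e-\eps\Big)\mu.
\]
Integrating over $\zeta$, summing over the cells and adding the fixed parts proves (i).

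{\em Restoring the row sums.} Keep only the amounts served to $G\cup S'$ in the cells, and multiply them by $1-\eps$. Cell $\nu$ now has unused capacity $\rho_\nu\in[\eps\kappa_\nu,\kappa_\nu]$. Consider one layer. The total demand of $G\cup S'$ in it is at most its total capacity, since its test has passed or $S'$ is empty. So the total unserved demand is at most $\sum_\nu\rho_\nu$.

Spread the unserved demand of each row over the cells of the layer in proportion to $\rho_\nu$. This restores the row sums and respects every cell capacity. An entry of $g$ is at most its fixed part plus $s_{gj}$, and hence at most 1. An option has unserved demand at most $\delta B$, whereas $\sum_\nu\rho_\nu\ge\eps B$. It therefore gains at most $\delta\kappa_\nu/\eps$ in cell $\nu$. Its entry in campaign $j$ is at most $(1-\eps)u_{oj}+\delta C/\eps\le1$.
\end{pf}

\subsection{Performance Guarantee}\label{sec:finish}
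\begin{pf}[Proof of Theorem~\ref{thm:alg}]
We make four constructions, two for each inequality of (\ref{eq:res}). Let $S'$ consist of the members of $S$ that none of them rejects. Let $A$ consist of $G$ and the customers of $S'$, with their respective levels.

The matrix $Z^+$ is defined as follows.\\
-- Where $\beta_j<C$, use Lemma~\ref{lem:narrow}.\\
-- Where $\beta_j\ge C$, use Lemma~\ref{lem:wide} with $f_{oj}=u_{oj}$ and $B_j=\beta_j$, and let $g$ keep $x_{gj}$. For these campaigns define $a_{oj}=u_{oj}$ and $a_{gj}=x_{gj}$.\\
Its column sums are at most $b^j$.

In the matrix $Z^-$, each $g\in G$ keeps $x_g$. The other rows are as follows.\\
-- Where $\gamma_j\ge C$, use Lemma~\ref{lem:wide} with $f_{oj}=1-u_{oj}$ and $B_j=\gamma_j$, and put $z^-_{oj}=1-z_{oj}$. Then $z^-_{oj}\ge(1-\eps)u_{oj}$ unless $j$ is overloaded.\\
-- On $J=\{j:\gamma_j<C\}$, enforce the test $\xi_o=\sum_{j\in J}(1-u_{oj})$, $B=\sum_{j\in J}\gamma_j$. Put $z^-_{oj}=1-\xi_o\gamma_j/B$, or 1 if $B=0$. Then $z^-_{oj}\ge1-\delta C\ge1-\eps$.\\
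In both cases $\sum_{o\in S'}(1-z^-_{oj})\le\gamma_j$. Hence the column sums of $Z^-$ are at least $b_j-(n-|A|)$.

The discarded mass is at most $(N+2)/\delta+2(C+1)=D_N-1$, as promised. Both matrices have the prescribed levels as row sums. Lemma~\ref{lem:link} thus gives a fractional assignment $Z\ge\min\{Z^+,Z^-\}$. It satisfies $z_{gj}\ge(1-\eps)a_{gj}$ always. It satisfies $z_{oj}\ge(1-\eps)a_{oj}$ unless $o$ is rejected or $j$ is overloaded in one of the two uses of Lemma~\ref{lem:wide}. Given $o\in S$, these exceptions have probability at most
\[
2(\eps+\eps^2)+\eps^4+2\eps^2\le3\eps.
\]
Since $a_{oj}\le u_{oj}$, they remove at most $3\eps\Lambda$ from the expected value of $a$, which is at least $(1-1/e-\eps)\Lambda$. By (\ref{eq:Lambda}), the expected value of $Z$ is at least
\[
(1-\eps)(1-1/e-4\eps)\Lambda\ge(1-1/e-9\eps)\OPT.
\]
For every guess and every sample point, the algorithm computes $A$ and its levels and applies Section~\ref{sec:flow}. It returns the best matrix found.

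If all $b^j\ge C+N^*$, then all $\beta_j\ge C$. The expected value of $a$ is then $\Lambda$, and the bound improves to $(1-\eps)(1-3\eps)\Lambda\ge(1-8\eps)\OPT$.
\end{pf}

\section{Computational Complexity of Multicampaign Assignment}\label{sec:hard}
\subsection{Tractable Response Functions}\label{sec:easy}
The following cases can be solved exactly in polynomial time.
\begin{itemize}
\item The function $r$ is constant. Each campaign takes its $b^j$ best customers \cite{KY09}.

\item $r=(c,c,0,0,\ldots)$. Guess the numbers $n_1$ and $n_2$ of customers at levels 1 and 2, and put $q=n-n_1-n_2$. Join customer $i$ to campaign $j$ by an edge of weight $cw_jp_{ij}$. All other edges have weight zero. Give each customer a loop and an edge to one dummy campaign. Join campaign $j$ to one slack vertex by $b^j-(b_j-q)^+$ parallel edges. Prescribe degree 2 at customers, $b^j$ at campaign $j$, $n_1$ at the dummy, and $\sum_jb^j-n_1-2n_2$ at the slack vertex.

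A subgraph with these degrees describes $n_1$ customers at level 1 and $n_2$ at level 2, with loads in $[(b_j-q)^+,b^j]$, and conversely. The other $q$ customers make up the shortages. A maximum-weight subgraph with prescribed degrees is found by weighted matching \cite{S03}.

\item There are no lower bounds, $r(1)=\cdots=r(d)$, and $hr(h)\le dr(1)$ for all $h$. A customer with $h>d$ campaigns loses nothing by keeping only the $d$ most valuable ones, which carry at least a fraction $d/h$ of its weighted preference. So the problem is a flow problem with customer capacity $d$.
\end{itemize}

One more family admits an approximation scheme.

\begin{Thm}\label{thm:half}
{\em MCAP} has a randomized approximation scheme on instances with $r_i(h+1)\le r_i(h)/2$ for all $i$ and all $h\ge1$.
\end{Thm}
\begin{pf}
Use the constants of Section~\ref{sec:alg} and put $q=C+N^*$. If $n\le q/\eps$, solve the instance exactly. Otherwise guess the $q$ customers who contribute least to an optimal solution. Set them aside to make up shortages, and replace $b_j$ by $(b_j-q)^+$. This costs at most $\eps\OPT$. The upper bounds stay unchanged; Section~\ref{sec:alg} does not use $b^j\le n$.

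Call campaign $j$ {\em small} if $b^j\le q$. Its lower bound is now zero. If a customer holds two small campaigns, dropping the less valuable one keeps at least half of its weighted preference and at least doubles its response. Hence some optimal solution gives each customer at most one small campaign.

Modify Section~\ref{sec:lp} accordingly. Guess also the small campaign, if any, of each $g\in G$. Let an option specify a customer, a level, and one small campaign or none. On the small campaigns, fix $x_g$ to the corresponding indicator vector and $x_o$ to $y_o$ times the corresponding indicator vector. The program still has value at least $1-\eps$ times the optimum. Now $\beta_j$ is an integer for small $j$, and $\beta_j\ge C$ for all other $j$.

We shall sample $S$, with at most one option per customer, so that Property~1 holds, $\Pr[o\in S]=(1-\eps)\pi_o$, and each small $j$ is used at most $\beta_j$ times. Section~\ref{sec:finish} then applies without Lemma~\ref{lem:narrow}, because $Z^+$ can keep the entries of $x_g$ and $u_o$ on the small campaigns. The expected fitness is at least $(1-\eps)^2(1-3\eps)\Lambda$, which is at least $1-10\eps$ times the original optimum.

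The sampler is a version of the merging procedure of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ11}. We analyse it directly because we need a conditional bound. For each option $o$, create $Q\pi_o$ distinct edges from its customer to its small campaign, or to a new vertex if it has none. Split each small $j$ into $\beta_j$ vertices of degree at most $Q$, as (\ref{eq:res}) allows. All degrees are now at most $Q$, so K\"onig's theorem partitions the edges into matchings $Y_1,\ldots,Y_Q$. Start with $X_0=\emptyset$, and for $t=1,\ldots,Q$ do the following.

i) In each path or cycle component of $X_{t-1}\cup Y_t$ with $m>2/\eps$ edges of $Y_t$, number these edges cyclically along the component from a uniformly random start. Delete those numbered $0,2/\eps,4/\eps,\ldots$. Each is deleted with probability $\lceil\eps m/2\rceil/m\le\eps$. By further independent deletions, make the deletion probability of every edge of $Y_t$ exactly $\eps$. Let $Y_t'$ be what remains.

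ii) For each component $K$ of $X_{t-1}\cup Y_t'$, toss an independent coin $I_K\in\{0,1\}$ of mean $1/t$. Within $K$, let $X_t$ agree with $Y_t'$ if $I_K=1$, and with $X_{t-1}$ otherwise.

Let $S$ be the set of options represented in the matching $X_Q$. An edge $f\in Y_s$ belongs to $X_Q$ exactly when it is not deleted, the coin of its component is 1 at step $s$, and that coin is 0 at every step $t>s$. These events have the successive probabilities $1-\eps$, $1/s$ and $1-1/t$, whatever the past. Hence $\Pr[f\in X_Q]=(1-\eps)/Q$, which gives the required marginals. For the same reason, conditioning on $f\in X_Q$ leaves every other coin with its original law given the past.

Condition on $f\in X_Q$, and take a test as in Property~1. Give each edge the value $\xi_o$ of its option, and put $\Delta_K=\xi(K\cap Y_t')-\xi(K\cap X_{t-1})$. A component has at most $L=3/\eps$ edges of either matching, so $|\Delta_K|\le L\eta B$. We have
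\[
t\,\xi(X_t)-(t-1)\,\xi(X_{t-1})=\xi(Y_t')+\sum_K(tI_K-1)\Delta_K.
\]
Over all steps, the terms whose coins are fixed by the conditioning total at most $QL\eta B\le Q\eps B/2$ in absolute value. The other coin terms sum to a martingale $W_t$ with mean zero. Since $\sum_t\xi(Y_t)\le Q(1-2\eps)B$, we get
\[
t\,\xi(X_t)\le Q(1-3\eps/2)B+W_t.
\]
In particular $\E[t\,\xi(X_t)]\le QB$. The variance of $tI_K$ is $t-1$, so
\[
\E W_Q^2\le L\eta B\sum_t(t-1)\big(\xi(Y_t)+\E\,\xi(X_{t-1})\big)\le2L\eta Q^2B^2.
\]
The test fails only if $W_Q>Q\eps B/2$. This has probability at most $8L\eta/\eps^2\le\eps^2C\eta$. The event $o\in S$ is a disjoint union of events $f\in X_Q$, so Property~1 follows.
\end{pf}

\subsection{Classification of Nonincreasing Response Functions}
The cases above turn out to be the only easy ones.

\begin{Thm}\label{thm:dich}
Let $r$ be a fixed nonincreasing function.
\begin{itemize}
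\item[(a)] If $r$ is constant or $r=(c,c,0,0,\ldots)$, then $\mathrm{MCAP}(r)$ is solvable in polynomial time. If $r(h+1)\le r(h)/2$ for all $h\ge1$, it has a randomized approximation scheme. Otherwise it is NP-hard to approximate within some constant $\alpha_r<1$.
\item[(b)] If $r$ is constant, or if $hr(h)\le dr(1)$ for all $h$, where $d=\max\{h:r(h)=r(1)\}$, then $\mathrm{MCAP}_0(r)$ is solvable in polynomial time. Otherwise it is NP-hard to approximate within some constant $\alpha'_r<1$.
\end{itemize}
The hardness holds with unit weights and with preferences bounded by a constant depending on $r$.
\end{Thm}
\begin{pf}
Section~\ref{sec:easy} gives the algorithms. For hardness we use three-dimensional matching with sides $X,Y,Z$ of size $m$, in which every element lies in at least one and in boundedly many triples. For some constant $\gamma>0$, it is NP-hard to distinguish instances with a perfect matching from those whose matchings all have size at most $(1-\gamma)m$ \cite{K91,P94}.

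{\em Shifting the function.} Add $s$ campaigns with zero preferences and $b_j=b^j=n$. Up to a positive factor, this replaces $r$ by $\rho(h)=r(s+h)/r(s+1)$, provided $r(s+1)>0$. We claim that in each case asserted to be hard, some shift has one of the following forms, where $0<a<1$.
\begin{itemize}
\item[(1)] $\rho(1)=\cdots=\rho(d)=1>\rho(d+1)$, and $g\rho(g)>d$ for some $g$.
\item[(2)] $\rho=(1,a,a,\ldots)$, with any nonincreasing continuation.
\item[(3)] $\rho=(1,1,a,\ldots)$, with any nonincreasing continuation.
\item[(4)] $\rho=(1,1,1,0,0,\ldots)$.
\end{itemize}
In (b), form (1) holds with $s=0$. In (a), choose $h$ with $r(h+1)>r(h)/2$. If $r(h+1)<r(h)$, then $s=h-1$ gives form (1) with $d=1$. Otherwise $h$ and $h+1$ lie in a maximal interval $[h',h'']$ on which $r$ is a positive constant. If $h'>1$, then $s=h'-2$ gives form (2). If $h'=1$, then $h''$ is finite because $r$ is not constant. If now $r(h''+1)>0$, then $s=h''-2$ gives form (3). If $r(h''+1)=0$, then $h''\ge3$ because $r\ne(c,c,0,\ldots)$, and $s=h''-3$ gives form (4). From now on we work with $\rho$ and omit the $s$ added campaigns.

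{\em The instance.} There is a customer for each of the $n$ triples $(x,y,z)$ and a campaign for each element. Element campaigns have lower bound zero. Those of $Y\cup Z$ have upper bound 1. That of $x\in X$ has upper bound 1 in form (4), and $\deg(x)-1$ otherwise, as in \cite{LST90}. Some forms also have {\em forced} campaigns, with zero preferences and $b_j=b^j$. Preferences not listed below are zero, and $H$ is a sufficiently large integer constant.

For the analysis we give each campaign a price $\lambda_j$, which is negative only for forced campaigns. The {\em utility} of a set $T$ to customer $i$ is $\rho(|T|)\sum_{j\in T}p_{ij}-\sum_{j\in T}\lambda_j$, and the empty set has utility zero. Deleting an unforced campaign of preference zero never lowers the utility. Call a set {\em reduced} if it contains no such campaign. In each form, the maximum utility $U$ of a reduced set is attained exactly at the {\em in-set} and the {\em out-sets} listed.

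\smallskip\noindent{\bf Form (1).}
Take the least $g$ with $g\rho(g)>d$; then $g>d$. Give each customer $g-2$ private campaigns with bounds $0$ and $1$, preference 1 and price 0. Its preferences for $x,y,z$ are $H,1,1$. Price $Y\cup Z$ at $\lambda>0$, so small that $U=g\rho(g)-2\lambda>d$, and price $X$ at $H+d-1-U$. The in-set consists of $y$, $z$ and all the private campaigns. An out-set consists of $x$ and $d-1$ private campaigns.

Any other reduced set without $x$ has size less than $g$, so its utility is at most $d$. Any other set with $x$ and size at most $d$ has fewer than $d$ members or pays $\lambda$. A set with $x$ and size above $d$ has utility tending to $-\infty$ as $H$ grows, since $\rho(d+1)<1$.

\smallskip\noindent{\bf Form (2).}
The preferences for $x,y,z$ are $H,1,1$, and their prices are $H-1-a,\ a/2,\ a/2$. One forced campaign $f$ has size $m$ and price $-1$. The in-set is $\{y,z,f\}$, the out-set is $\{x\}$, and $U=1+a$.

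The sets $\emptyset,\{y\},\{y,z\},\{f\},\{y,f\}$ have utilities $0,\ 1-a/2,\ a,\ 1,\ 1+a/2$, and $z$ is symmetric to $y$. A set properly containing $\{x\}$ has utility tending to $-\infty$.

\smallskip\noindent{\bf Form (3).}
The preferences for $x,y,z$ are $1,H,H$. Price $X$ at $a/2$ and $Y\cup Z$ at $H-1-a/4$. Two forced campaigns $f,f'$ have size $n-m$ and price $-1$. The in-set is $\{y,z\}$, the out-set is $\{x,f,f'\}$, and $U=2+a/2$.

On sets of size at most 2 the utility is additive: $y$ and $z$ each give $1+a/4$, and every other campaign gives at most 1. A larger set other than the out-set contains $y$ or $z$, and its utility tends to $-\infty$.

\smallskip\noindent{\bf Form (4).}
Each of $x,y,z$ has preference 1 and price $1/3$. Four forced campaigns have size $n-m$ and price $-1/2$. The in-set is $\{x,y,z\}$, the out-set consists of the four forced campaigns, and $U=2$.

On sets of size at most 3, element campaigns give $2/3$ each and forced campaigns give $1/2$ each. Larger sets have zero response, and the out-set alone minimizes their price.

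\smallskip
{\em The gap.} Call a customer {\em irregular} if its set, after reduction, is neither the in-set nor an out-set. There are boundedly many reduced sets, so an irregular customer has utility at most $U-\kappa$ for a constant $\kappa>0$. Put $F^*=nU+\sum_j\lambda_jb^j$. The total price of a feasible matrix is at most $\sum_j\lambda_jb^j$. Hence a matrix with $t$ irregular customers has fitness at most $F^*-\kappa t$.

If there is a perfect matching, give in-sets to its triples and out-sets to the others. This is feasible and fills every campaign of nonzero price, so its fitness is $F^*$.

Conversely, a feasible matrix with $t$ irregular customers yields a matching of size at least $m-t$. In forms (1)--(3), choose for each $x\in X$ a triple through $x$ that does not hold campaign $x$. At least $m-t$ of the chosen triples hold their in-sets. They are disjoint, because the campaigns of $Y\cup Z$ have upper bound 1. In form (4), at most $n-m$ customers hold the out-set. So at least $m-t$ hold their in-sets, and these triples are disjoint.

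In a negative instance we therefore have $t\ge\gamma m$ and $\OPT\le F^*-\kappa\gamma m$. Since $F^*=O(n)=O(m)$, the gap is a constant factor. Form (1) with $s=0$ uses no lower bounds, which gives (b).
\end{pf}

\subsection{Optimality of the Ratio $1-1/e$}
Define one nonincreasing function by
\[
r^*(h)=1/t!\,,\qquad\text{where $t\ge1$ is least with }(t!)^2\ge h.
\]
We call $t$ the {\em step} of the level $h$.

\begin{Thm}\label{thm:tight}
For every $\eps>0$, it is NP-hard to approximate $\mathrm{MCAP}(r^*)$ within $1-1/e+\eps$. This holds even if $w_j=b_j=b^j=1$ for all $j$ and the preferences are bounded by a constant depending on $\eps$.
\end{Thm}

The set system in the proof follows Feige \cite{F98}, and its use for welfare problems follows \cite{KPV13,KLMM08}. The additional step is to make a customer with one fixed preference vector choose among several sets, using only $r^*$.

\medskip
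\begin{pf}
A Label Cover instance consists of a biregular bipartite graph $(U,V,E)$, alphabets $\Sigma=\mathbb{Z}_A$ and $\Gamma$, and maps $\phi_{uv}:\Sigma\to\Gamma$. A labelling $\lambda$ satisfies the edge $uv$ if $\phi_{uv}(\lambda(u))=\lambda(v)$. For every $\delta>0$, it is NP-hard to distinguish satisfiable instances from those in which every labelling satisfies at most a fraction $\delta$ of the edges. This holds with degrees and alphabets bounded in terms of $\delta$ \cite{F98,R98}. Take $T=\lceil8/\eps\rceil$ and $\delta=\eps/(8T^4)$, where we may assume $\eps<1$.

{\em The set system.} Let $\Omega$ consist of all $(v,u_1,\ldots,u_T,\chi)$, where $v\in V$, the $u_p$ are neighbours of $v$ with repetition allowed, and $\chi:\Gamma\to\{1,\ldots,T\}$. Put this element into $S_{u,a}$ if $uv\in E$ and $u_{\chi(\phi_{uv}(a))}=u$. By regularity, all the sets $S_{u,a}$ have the same bounded size $s=|\Omega|/|U|$. For a satisfying labelling, the sets $S_{u,\lambda(u)}$ cover $\Omega$ and hence partition it.

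We claim that in a negative instance, for all lists $L_u\subseteq\Sigma$,
\begin{equation}\label{eq:cover}
\frac1{|\Omega|}\Big|\bigcup_u\bigcup_{a\in L_u}S_{u,a}\Big|\le1-\frac2e+\frac1{e|U|}\sum_u|L_u|+\frac\eps2.
\end{equation}
Choose $(v,u_1,\ldots,u_T)$ uniformly and put $R=\sum_p|L_{u_p}|$. Call the tuple {\em bad} if $R\le2T$ and two of the projected lists $\phi_{u_pv}(L_{u_p})$ intersect.

For any labelling of $U$, two independent neighbours of a random $v$ project to the same label with probability at most $\delta$. Otherwise, labelling each $v$ from a random neighbour would satisfy too many edges. Apply this to a labelling drawn at random from the nonempty lists. Two intersecting lists of size at most $2T$ then agree with probability at least $(2T)^{-2}$. So a tuple is bad with probability at most $\binom T2(2T)^2\delta\le\eps/4$.

An element is covered exactly when, for some $p$, the map $\chi$ sends a member of the $p$th projected list to $p$. If the tuple is not bad and $R\le2T$, a random $\chi$ leaves it uncovered with probability at least
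\[
(1-1/T)^R\ \ge\ e^{-R/T}-R/T^2\ \ge\ (2-R/T)/e-\eps/4.
\]
For $R>2T$ the last expression is negative, so it is again a lower bound. Since $\E R/T=\sum_u|L_u|/|U|$, averaging proves (\ref{eq:cover}).

{\em The instance.} Let $t_0=\max\{s,\lceil2A/\eps\rceil\}$, let $t_\ell=t_0+\ell$ for $0\le\ell<A$, and let $H=t_{A-1}!$.\\
-- The customers are the pairs $(u,a)\in U\times\Sigma$, so $n=A|U|$.\\
-- For each $\ell$ and each $\omega\in\Omega$ there are $(t_\ell!)^2/s$ campaigns of {\em colour} $\ell$, all with $w_j=b_j=b^j=1$.\\
-- Customer $(u,a)$ has preference $H/t_\ell!$ for these campaigns if $\omega\in S_{u,a+\ell}$, and preference zero otherwise.\\
The multiplicities and preferences are bounded integers. Each customer has positive preference for exactly $(t_\ell!)^2$ campaigns of colour $\ell$.

Suppose that $\lambda$ is a satisfying labelling. Give $(u,a)$ all its positively preferred campaigns of colour $\ell=\lambda(u)-a \bmod A$. In each colour these sets partition the campaigns. Every customer contributes $H$, so $\OPT\ge nH$.

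Now take any feasible matrix in a negative instance. Consider a customer whose level has step $t$, and a colour $\ell$ with $t_\ell\ne t$. The customer holds at most $(\min\{t,t_\ell\}!)^2$ positively preferred campaigns of this colour. They contribute at most
\[
\frac{H\,(\min\{t,t_\ell\}!)^2}{t!\,t_\ell!}\le\frac H{\max\{t,t_\ell\}}\le\frac H{t_0}.
\]
All such contributions total at most $nAH/t_0\le\eps nH/2$.

For the remaining contributions, put $a+\ell$ into the list $L_u^\ell$ when $(u,a)$ has step $t_\ell$. A campaign of colour $\ell$ is worth at most $H/(t_\ell!)^2$ to such a customer, and it is assigned only once. Hence these customers obtain from colour $\ell$ at most $H/s$ for each element covered by the lists $L_u^\ell$. Summing (\ref{eq:cover}) over the colours and using $\sum_\ell|L_u^\ell|\le A$ bounds the total by $nH(1-1/e+\eps/2)$. Altogether $\OPT\le(1-1/e+\eps)nH$. As $\eps$ was arbitrary, the theorem follows.
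\end{pf}

\section{Concluding Remarks}\label{sec:con}
We have sharpened the NP-completeness theorem of \cite{KY09} in two ways. First, the hardness needs neither personalized nor nonmonotone responses. Unless $\mathrm{NP}=\mathrm{RP}$, a common nonincreasing function admits a randomized approximation scheme only in the three cases of Theorem~\ref{thm:dich}(a). For example, every such function with $r(1)/2<r(2)<r(1)$ is hard to approximate. Lower bounds can change the answer: $r(h)=1/h$ is exactly solvable without them and hard to approximate with them. Second, unless $\mathrm{P}=\mathrm{NP}$, the approximation threshold of the full model is $1-1/e$.

The exponents in the running times of Theorems~\ref{thm:alg} and~\ref{thm:half} grow very quickly with $1/\eps$, so these algorithms do not replace the existing heuristics in practice. We have not settled the exact complexity of the halving functions in the presence of lower bounds, nor derandomized their scheme. The best ratio for each individual hard function also remains open.

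\end{document}
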